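# Optimal Strong Coresets for Triangulation under a Bounded Field of View

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chin showed how to select a subset of views whose $\ell_\infty$ triangulation is nearly optimal for the whole data. Such a subset vouches for one 3D point. We ask for a *strong* coreset, which reproduces the reprojection cost to relative error $\epsilon$ at every point seen by all the cameras, and we determine its worst-case size. Assume that the fields of view are bounded by a fixed angle below $180^\circ$, that query points are at distance at least 1 from the cameras, and that the camera centres have diameter at most $\Delta\ge2$. For small $\epsilon$, the optimal size is $\Theta(\log\Delta\cdot\log^3(1/\epsilon))$ for the sum of squared errors and $\Theta(\log\Delta\cdot\epsilon^{-3/2})$ for the maximum error. The constructions are deterministic and allow any number of views, any intrinsics and any measurements. For calibrated cameras with measurements inside the field of view, both distance assumptions can be exchanged for an error floor $\sigma$. Then $\mathrm{poly}(1/\epsilon,\log(1/\sigma))$ views suffice, also for monotone losses of at most quadratic growth, and a factor $\log(1/\sigma)$ is necessary. The $\Delta$-dependent constructions extend to camera resectioning. In contrast, reconstruction with known rotations can require more than half of all observations.

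## 1 Introduction

In long videos and large photo collections, a single scene point may be observed thousands of times. It is natural to ask how many of these observations have to be kept.

Triangulation estimates the point by minimising its reprojection errors. The sum of their squares gives the maximum likelihood estimate under Gaussian noise, but it can have several local minima. Their maximum is quasiconvex [2], a property shared by resectioning, homography estimation and reconstruction with known rotations [3]. Li [4] speculated that these quasiconvex problems have coresets.

Zhang and Chin [1] took up the question for $\ell_\infty$ triangulation. Adapting Bădoiu and Clarkson [5], they repeatedly insert the most violated view, and obtain a subset whose minimiser is $(1+\epsilon)$-optimal. Its size is at most $\lceil2/\epsilon\rceil+3$ plus the number of certain skipped steps, which they study experimentally. They ask for tight bounds in three dimensions, and for similar results on the other quasiconvex problems.

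If only the minimiser matters, four views always suffice, namely the support set. Such a subset cannot replace the data. It may become useless when a further view arrives, or when the point is constrained to a surface, and it does not describe the uncertainty region. To discard the other views safely, one needs a *strong* coreset, which preserves the whole cost function.

We know of no earlier strong coreset for the reprojection error. The kernels of Agarwal, Har-Peled and Varadarajan [6] handle maxima of functions that can be linearised in bounded dimension. Carathéodory's theorem gives exact coresets for quadratic costs [7], [8], and for a nonlinear cost at one linearisation point [9]. Coresets have also been used for point-to-line distances [10]. The difficulty with reprojection errors is that each view divides by its own depth. The squared errors therefore span a space of unbounded dimension, and their relative importance changes as the point moves.

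### 1.1 Contributions

Fix a field of view below $180^\circ$. Consider the points that all cameras see from distance at least 1, and let $\Delta\ge2$ bound the diameter of the camera centres. For small $\epsilon$, we determine the worst-case size of a strong coreset up to a constant factor, jointly in $\epsilon$ and $\Delta$.

| Cost | Optimal number of views | Theorems |
|---|---|---|
| Sum of squared errors | $\Theta(\log\Delta\cdot\log^3(1/\epsilon))$ | 1 and 3 |
| Maximum error | $\Theta(\log\Delta\cdot\epsilon^{-3/2})$ | 2 and 4 |

Thus the nonconvex least-squares cost compresses exponentially better in $\epsilon$ than the quasiconvex one. The first lower bound holds for identical calibrated cameras, whilst the second uses unequal focal lengths.

For calibrated data, Theorem 5 removes all dependence on the camera positions. For any given error threshold, $O(\epsilon^{-2})$ views approximately determine the region of visible points that meet it. Above an error floor $\sigma$, $\mathrm{poly}(1/\epsilon,\log(1/\sigma))$ views preserve the maximum error and the usual robust losses. Section 6 treats the other problems of [3].

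The common source of the upper bounds is that a constant number of views controls the depths in all the others (Lemma 1). The selection of these views is in the spirit of Yao's cones [11]. We also borrow the combination of series truncation with Carathéodory's theorem, used for density estimation in [12], the normalisation and packing ideas of [6], [13], and peeling [14], [15]. The results are theoretical, and we have not optimised the constants.

## 2 Background

Let $\mathcal X=\{1,\dots,N\}$ index the views. View $i$ consists of a finite camera $P_i$, with centre $c_i$ and unit optical axis $v_i$, and a measurement $u_i$. Write $\tilde x=(x,1)$, and scale $P_i$ so that its third row gives the depth $\ell_i(x)=v_i\cdot(x-c_i)$. The reprojection error is

$$r_i(x)=\frac{\|A_i\tilde x\|}{\ell_i(x)},\qquad A_i=P_i^{1:2}-u_iP_i^3. \tag{1}$$

Section 3 allows $A_i$ to be any $2\times4$ matrix, so it covers outliers and covariance-weighted errors.

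Fix a half-angle $\theta\in(0,\pi/2)$ and put $\kappa=\cos\theta$. **All implied constants depend only on $\theta$.** View $i$ *sees* $x$ if $x\ne c_i$ and $\ell_i(x)\ge\kappa\|x-c_i\|$. For $\mathcal C\subseteq\mathcal X$, let $V(\mathcal C)$ be the set of points seen by every view in $\mathcal C$. Let $V_1(\mathcal C)$ consist of those that are also at distance at least 1 from the centres of these views. Except in Section 5, the centres have diameter at most $\Delta$, where $\Delta\ge2$. Throughout, $0<\epsilon\le1/2$.

A subset $\mathcal C$ with weights $w_i>0$ is a *strong least-squares $\epsilon$-coreset* on a domain $U$ if

$$\Big|\sum_{i\in\mathcal C}w_ir_i(x)^2-\sum_{i\in\mathcal X}r_i(x)^2\Big|\le\epsilon\sum_{i\in\mathcal X}r_i(x)^2\qquad\forall x\in U. \tag{2}$$

A subset $\mathcal C$ is a *strong minimax $\epsilon$-coreset* on $U$ if

$$\max_{i\in\mathcal X}r_i(x)\le(1+\epsilon)\max_{i\in\mathcal C}r_i(x)\qquad\forall x\in U. \tag{3}$$

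In both cases, minimising the coreset cost over any part of $U$ gives a $(1+O(\epsilon))$-optimal point of that part. Coresets for disjoint sets of views can be merged by taking their union.

Positive depth alone is too weak a restriction on $x$. Place $N$ cameras at the origin with distinct axes proportional to $(\cos\varphi_i,\sin\varphi_i,1)$, each measuring its principal point. At $x=(-\cos\varphi_i,-\sin\varphi_i,1+t)$, the error $r_i$ diverges as $t\downarrow0$ and all other errors stay bounded. Hence no view can be dropped.

We use two published results.

**Property 1 (Yomdin–Gromov parametrisation [16], [17]; see [18, §1.1]).** *Let $\{Z_\lambda\}$ be a semialgebraic family of subsets of $[-1,1]^n$, each of dimension at most $d$. There is a constant $C$, independent of $\lambda$, such that every $Z_\lambda$ is covered by the images of at most $C$ maps $(0,1)^d\to Z_\lambda$ of class $C^2$ whose first and second derivatives are bounded by $C$.*

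**Property 2 (Relative approximation [19], [20]).** *Let $\mathcal R$ be a family of subsets of a nonempty finite set $Y$ with bounded VC dimension, and let $0<p\le1/2$. There is a nonempty $Q\subseteq Y$ of size $O(\epsilon^{-2}p^{-1}\log(1/p))$ such that*

$$\Big|\frac{|Y|}{|Q|}\,|S\cap Q|-|S|\Big|\le\epsilon\,(|S|+p|Y|)\qquad\forall S\in\mathcal R.$$

## 3 Coreset Algorithms

Section 3.1 gives the two algorithms and their guarantees. Section 3.2 proves the geometric fact that they share, and Sections 3.3–3.5 complete the analysis.

### 3.1 Main Operation

**Guards.** Fix a finite set $\mathcal N\subset\mathbb R^3$ such that every vector of norm at most 2 is within $\kappa/8$ of $\mathcal N$. For each $n\in\mathcal N$, consider the views with $\|v_i-n\|\le\kappa/2$. If there are any, select one that maximises $n\cdot c_i$. The selected views are the *guards*. They form a set $\mathcal G$ of size $O(1)$.

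**Shells.** For $x\in V(\mathcal G)$, let $g(x)$ be a guard whose centre is nearest to $x$, and let $\rho(x)$ be the distance to that centre. For $g\in\mathcal G$ and $R\in\{1,2,4,\dots,2^{\lceil\log_2\Delta\rceil}\}$, the *shell* $(g,R)$ is the set of $x\in V_1(\mathcal G)$ with $g(x)=g$ and $R\le\rho(x)<2R$. For the largest $R$ we omit the upper limit. There are $O(\log\Delta)$ shells, and they cover $V_1(\mathcal G)$.

For the shell $(g,R)$, define the vectors

$$\alpha_i=\big(v_i,\ v_i\cdot(c_g-c_i)/R\big),\qquad y=(x-c_g,\ R)$$

in $\mathbb R^4$. Then $\ell_i(x)=\alpha_i\cdot y$, and $y=T\tilde x$ for an invertible matrix $T$. Put $\eta=y/\|y\|\in S^3$, $a_i=\alpha_i/\|\alpha_i\|$ and $B_i=A_iT^{-1}/\|\alpha_i\|$. Equation (1) becomes

$$r_i(x)=\frac{\|B_i\eta\|}{a_i\cdot\eta}. \tag{4}$$

Finally, let $\gamma=\kappa/16$.

> **Algorithm 1** (least squares).
> 1. Compute $\mathcal G$. Set $k=\lceil\gamma^{-1}\ln(4/\epsilon)\rceil$ and $p(t)=\sum_{j=0}^{k-1}(1-t)^j$.
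> 2. For each $i\notin\mathcal G$ and each shell, form the polynomial $q_i(\eta)=\|B_i\eta\|^2\,p(a_i\cdot\eta)^2$, reduced modulo $\|\eta\|^2=1$. Concatenate its coefficients over all shells into a vector $Q_i\in\mathbb R^m$.
> 3. Find $w_i\ge0$, at most $m$ of them nonzero, with $\sum_{i\notin\mathcal G}w_iQ_i=\sum_{i\notin\mathcal G}Q_i$.
> 4. Return the views with $w_i>0$, together with the guards at weight 1.

> **Algorithm 2** (minimax).
> 1. Set $\mathcal C\leftarrow\mathcal G$.
> 2. While some test point $x\in V_1(\mathcal G)$ violates the inequality in (3), insert into $\mathcal C$ a view that maximises $r_i(x)$ over $\mathcal X$.
> 3. Return $\mathcal C$.

Algorithm 2 uses the insertion rule of [1], but applies it at any point where the current subset fails.

**Theorem 1.** *Algorithm 1 returns a strong least-squares $\epsilon$-coreset on $V_1(\mathcal G)$ with $O(\log\Delta\cdot\log^3(1/\epsilon))$ views.*

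**Theorem 2.** *For any choice of test points, Algorithm 2 returns a strong minimax $\epsilon$-coreset on $V_1(\mathcal G)$ with $O(\log\Delta\cdot\epsilon^{-3/2})$ views.*

Note that $V_1(\mathcal G)\supseteq V_1(\mathcal X)$. Moreover, the guards belong to the output, so one can test whether the guarantee applies to a query without the discarded views.

### 3.2 Control of the Depths

**Lemma 1.** *For every $x\in V(\mathcal G)$ and every $i\in\mathcal X$,*

$$\ell_i(x)\ge\frac\kappa4\|x-c_i\|+\frac\kappa2\rho(x).$$

*Proof.* Write $x-c_i=\|x-c_i\|\,\mathbf e$ with $\|\mathbf e\|=1$. Choose $n\in\mathcal N$ within $\kappa/8$ of $v_i-\frac{3\kappa}8\mathbf e$. Then $\|n-v_i\|\le\kappa/2$, so a guard $h$ was selected for $n$, and $n\cdot c_h\ge n\cdot c_i$. Therefore

$$\ell_i(x)-\frac\kappa4\|x-c_i\|\ \ge\ n\cdot(x-c_i)\ \ge\ n\cdot(x-c_h)\ \ge\ \ell_h(x)-\frac\kappa2\|x-c_h\|.$$

Since $h$ sees $x$, the last expression is at least $\frac\kappa2\|x-c_h\|\ge\frac\kappa2\rho(x)$. ∎

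**Lemma 2.** *On every shell, $\gamma\le a_i\cdot\eta\le1$ for all $i\in\mathcal X$.*

*Proof.* Let $d_i=\|c_i-c_g\|$ and $\rho=\rho(x)$. Since $d_i\le\|x-c_i\|+\rho$, Lemma 1 gives $\alpha_i\cdot y\ge\frac\kappa4(d_i+\rho)$. Also,

$$\|\alpha_i\|\,\|y\|\le(R+d_i)(1+\rho/R). \tag{5}$$

If $\rho<2R$, the right side is at most $3(\rho+d_i)$. Otherwise $R$ has its largest value, so $d_i\le R\le\rho$ and the right side is at most $4\rho$. In both cases $a_i\cdot\eta\ge\kappa/16$. The upper bound holds because $a_i$ and $\eta$ are unit vectors. ∎

Thus, on one shell, all the denominators in (4) lie in a fixed interval, wherever the cameras are.

### 3.3 Least-Squares Approximation

*Proof of Theorem 1.* Each $q_i$ has degree at most $2k$. After substituting $\eta_4^2=1-\eta_1^2-\eta_2^2-\eta_3^2$, it has at most $2\binom{2k+3}{3}$ coefficients. Hence $m=O(k^3\log\Delta)$. The weights in Step 3 exist by Carathéodory's theorem for cones, which proves the size bound.

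We have $tp(t)=1-(1-t)^k$, and $0\le(1-t)^k\le\epsilon/4$ for $t\in[\gamma,1]$. By (4) and Lemma 2, on the shell containing $x$,

$$(1-\epsilon/2)\,r_i(x)^2\le q_i(\eta)\le r_i(x)^2 .$$

Step 3 ensures $\sum w_iq_i(\eta)=\sum q_i(\eta)$, with sums taken over $i\notin\mathcal G$. Consequently,

$$(1-\epsilon/2)\sum r_i^2\le\sum w_ir_i^2\le(1-\epsilon/2)^{-1}\sum r_i^2 .$$

Adding the guards gives (2). ∎

### 3.4 Minimax Approximation

*Proof of Theorem 2.* The output satisfies (3) by the stopping rule. It suffices to show that each shell contains $O(\epsilon^{-3/2})$ of the test points. Fix a shell.

*Normalising the numerators.* The function $\max_i\|B_i\eta\|$ is a seminorm on $\mathbb R^4$. By John's ellipsoid theorem, there is a $4\times4$ matrix $M$ with

$$\tfrac12\|M\eta\|\le\max_i\|B_i\eta\|\le\|M\eta\|\qquad\forall\eta .$$

Hence $B_i=\bar B_iM$, where $\bar B_i$ has operator norm at most 1. At a test point some error is positive, so $M\eta\ne0$. Put $\zeta=M\eta/\|M\eta\|$.

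Fix a $C^2$ function $\chi$ on $\mathbb R$ that equals $t^{-2}$ on $[\gamma,1]$, and define

$$f_i(\zeta,\eta)=\|\bar B_i\zeta\|^2\,\chi(a_i\cdot\eta).$$

These functions have uniformly bounded first and second derivatives on $[-1,1]^8$. At a test point, $r_i^2=\|M\eta\|^2f_i$ and $\max_if_i\ge1/4$. The inserted view therefore maximises $f_i$ there. It exceeds every view already in $\mathcal C$ by more than $\frac14(1-(1+\epsilon)^{-2})\ge\epsilon/8$.

*Returning to three dimensions.* The pairs $(\zeta,\eta)$ lie in

$$Z_M=\{(M\eta/\|M\eta\|,\ \eta):\eta\in S^3,\ M\eta\ne0\}.$$

These sets have dimension at most 3 and form a semialgebraic family with parameter $M$. By Property 1, $Z_M$ is covered by $O(1)$ maps $\phi:(0,1)^3\to Z_M$, with bounds independent of $M$. Assign each test point to one map that covers it, and fix such a map $\phi$.

*Packing.* List the test points assigned to $\phi$ in chronological order, with preimages $\xi_1,\xi_2,\dots$. Let $h_t=f_i\circ\phi$, where $i$ is the view inserted at the $t$-th of these points, and let $b_t=\nabla h_t(\xi_t)$. The gradients and Hessians of all the $h_t$ have norm at most some $K=O(1)$. For $s<t$,

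$$h_s(\xi_s)\ge h_t(\xi_s),\qquad h_t(\xi_t)>h_s(\xi_t)+\epsilon/8 .$$

Add these inequalities, and expand $h_t$ about $\xi_t$ and $h_s$ about $\xi_s$. With $\xi=\xi_t-\xi_s$, we obtain

$$\frac\epsilon8<(b_t-b_s+K\xi)\cdot\xi\le\frac14\big\|b_t-b_s+(K+1)\xi\big\|^2 .$$

Thus the points $b_t+(K+1)\xi_t$ are more than $\sqrt{\epsilon/2}$ apart. They lie in a ball of radius $O(1)$ in $\mathbb R^3$, so there are $O(\epsilon^{-3/2})$ of them. ∎

### 3.5 Runtime Analysis

In exact real arithmetic, both algorithms take time $N$ times a polynomial in their size bound. The guards are found in one pass.

In Algorithm 1, add the vectors $Q_i$ one at a time at weight 1. Whenever $m+1$ weights are positive, find a linear dependence among their vectors, and move the weights along it until one vanishes. This costs $O(m^3)$ per view.

In Algorithm 2, examine the views $j$ in turn. The condition that $x\in V_1(\mathcal G)$ and $r_j(x)>(1+\epsilon)r_i(x)$ for all $i\in\mathcal C$ is a system of $O(|\mathcal C|)$ polynomial inequalities of bounded degree in three variables. One can find a solution, or show that there is none, in time polynomial in $|\mathcal C|$ [21]. Each solution triggers an insertion, at cost $O(N)$. Once view $j$ has no solution, it never acquires one.

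## 4 Lower Bounds on the Coreset Size

The lower bounds hold even when accuracy is required only on $V_1(\mathcal X)$. In this section $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ depends only on $\theta$, and $\Delta\ge2$ is arbitrary.

### 4.1 Least Squares

**Theorem 3.**

*(a) There is an instance with identical calibrated cameras for which every strong least-squares $\epsilon$-coreset on $V_1(\mathcal X)$ has $\Omega(\log\Delta\cdot\log^3(1/\epsilon))$ views.*

*(b) If the focal lengths may vary, any encoding from which the least-squares cost can be recovered to relative error $\epsilon$ throughout $V_1(\mathcal X)$ needs $\Omega(\log\Delta\cdot\log^4(1/\epsilon))$ bits in the worst case.*

The idea is to construct many views whose squared errors are linearly independent, with a condition number that does not depend on $\Delta$.

Let $\tau=\min\{1/6,\tan(\theta/2)\}$, and let $k\ge1$ be an integer. A *type* is a pair $(\beta,D)$ with

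$$\beta\in\frac{\tau}{2k}\{0,\dots,k-1\}^2,\qquad D=\exp(j/k),\quad j=0,\dots,\lfloor k\ln\Delta\rfloor .$$

There are $n\ge k^3\ln\Delta$ types. A view of type $(\beta,D)$ has unit focal length, centre $(0,0,-D)$ and axis proportional to $(\beta,1)$. Its measurement is the image of the direction $(0,0,1)$.

We use the queries $x=(zs\mathbf e,z)$ with $z>0$, $0<s\le\tau$ and $\mathbf e\in S^1$. Every viewing direction and every axis is within $\theta/2$ of $(0,0,1)$, and every viewing distance is at least 1. So the queries lie in $V_1(\mathcal X)$.

Write $b=\beta\cdot\mathbf e$. As a vector in $\mathbb R^3$, the difference between the projection of $x$ and the measurement is

$$\sqrt{1+\|\beta\|^2}\ \frac{zs\,(\mathbf e,-b)}{z(1+sb)+D}.$$

Hence

$$r^2=zs^2\,\frac{1+\|\beta\|^2}{D}\,K_{\beta,D},\qquad K_{\beta,D}(z,s,\mathbf e)=\frac{(1+b^2)\,Dz}{(z(1+sb)+D)^2}. \tag{6}$$

For $a\in\mathbb R^n$, define

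$$G_a=\sum_{\beta,D}a_{\beta,D}K_{\beta,D},\qquad\|G_a\|^2=\int_{S^1}\int_0^\tau\int_0^\infty G_a^2\,\frac{dz}z\,ds\,d\mathbf e .$$

The first lemma separates the orientations, and the second also separates the distances.

**Lemma 3.** *Let $\omega$ be real with $|\omega|\le\pi k$, and let $\lambda=(\lambda_\beta)$ be a complex unit vector. Then*

$$H(s,\mathbf e)=\sum_\beta\lambda_\beta(1+b^2)(1+sb)^{-1-\mathrm i\omega}$$

*has norm at least $2^{-O(k)}$ in $L^2([0,\tau]\times S^1)$.*

*Proof.* Some grid point $\beta_0$ has $|\lambda_{\beta_0}|\ge1/k$. The Lagrange polynomial that equals 1 at $\beta_0$ and vanishes on the rest of the grid is a product of two univariate polynomials of degree $k-1$. For the factor belonging to node $j$, the absolute values of the coefficients sum to at most

$$\frac{2^{k-1}(2k/\tau)^{k-1}}{j!\,(k-1-j)!}=2^{O(k)}.$$

Therefore $|\sum_\beta\lambda_\beta\beta_1^p\beta_2^q|\ge2^{-O(k)}$ for some $p,q<k$.

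Put $m_j(\mathbf e)=\sum_\beta\lambda_\beta(\beta\cdot\mathbf e)^j$ and $\nu=p+q$. The binary form $m_\nu$ thus has a coefficient of modulus at least $2^{-O(k)}$. The coefficients of a binary form of degree $\nu$ are at most $(\nu+1)2^\nu$ times its maximum modulus on $S^1$. To see this, expand it in the products $(e_1+\mathrm ie_2)^j(e_1-\mathrm ie_2)^{\nu-j}$, whose multipliers are its Fourier coefficients. We may therefore fix $\mathbf e$ with $|m_\nu(\mathbf e)|\ge2^{-O(k)}$.

The function $h(s)=H(s,\mathbf e)$ is holomorphic near the disc $|s|\le3$, on which $|sb|\le1/2$. Let $M_0$, $M_2$ and $M_3$ be the maxima of $|h|$ on $[0,\tau]$, on $|s|=2$ and on $|s|=3$. Since $|\omega|\le\pi k$, we have $M_3\le2^{O(k)}$.

The $j$-th Taylor coefficient of $h$ is $\binom{-1-\mathrm i\omega}{j}(m_j+m_{j+2})$. The binomial factor has modulus $\prod_{l=1}^j|l+\mathrm i\omega|/l\ge1$, so Cauchy's estimate gives $|m_j+m_{j+2}|\le2^{-j}M_2$. As $m_j\to0$,

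$$|m_\nu|=\Big|\sum_{l\ge0}(-1)^l(m_{\nu+2l}+m_{\nu+2l+2})\Big|\le2M_2 .$$

Hence $M_2\ge2^{-O(k)}$.

Now apply the two-constants theorem [22] on the disc $|s|<3$ slit along $[0,\tau]$. It gives $M_2\le M_0^{c}M_3^{1-c}$, where $c>0$ is the least harmonic measure of the slit seen from $|s|=2$. The constant $c$ depends only on $\tau$, so $M_0\ge2^{-O(k)}$.

Finally, $H$ is $O(k^2)$-Lipschitz on $[0,\tau]\times S^1$. Thus $|H|\ge2^{-O(k)}$ on a set of measure at least $2^{-O(k)}$. ∎

**Lemma 4.** *There is a constant $C$, independent of $k$ and $\Delta$, such that $2^{-Ck}\|a\|\le\|G_a\|\le2^{Ck}\|a\|$ for all $a$.*

*Proof.* For $t>0$, Euler's beta integral gives

$$\int_0^\infty\frac{Dz}{(zt+D)^2}\,z^{\mathrm i\omega}\,\frac{dz}z=t^{-1-\mathrm i\omega}D^{\mathrm i\omega}\mu(\omega),\qquad\mu(\omega)=\frac{\pi\omega}{\sinh\pi\omega}.$$

Let $H_\omega$ be the function of Lemma 3 formed with the coefficients $\lambda_\beta(\omega)=\sum_Da_{\beta,D}D^{\mathrm i\omega}$. By Plancherel's theorem in the variable $\ln z$,

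$$\|G_a\|^2=\frac1{2\pi}\int_{\mathbb R}\mu(\omega)^2\,\|H_\omega\|_{L^2}^2\,d\omega .$$

The vector $\lambda(\omega)$ has period $2\pi k$, and Parseval's identity gives

$$\int_{-\pi k}^{\pi k}\|\lambda(\omega)\|^2d\omega=2\pi k\,\|a\|^2 .$$

For the lower bound, keep only $|\omega|\le\pi k$. There $\mu(\omega)\ge2^{-O(k)}$, and $\|H_\omega\|_{L^2}\ge2^{-O(k)}\|\lambda(\omega)\|$ by Lemma 3. For the upper bound, use $\|H_\omega\|_{L^2}=O(k)\|\lambda(\omega)\|$, which holds for all real $\omega$, together with $\sum_{j\in\mathbb Z}\mu(\omega+2\pi kj)^2=O(1)$. ∎

*Proof of Theorem 3.* Take $k=\lfloor\log_2(1/\epsilon)/(4C)\rfloor$. Then $2^{2Ck}\le\epsilon^{-1/2}$ and $n=\Omega(\log\Delta\cdot\log^3(1/\epsilon))$.

(a) Use $\lceil D\rceil$ views of each type. By (6), the cost is $zs^2G_a$, where $a_{\beta,D}=(1+\|\beta\|^2)\lceil D\rceil/D\in[1,3]$. The cost of a coreset is $zs^2G_{a'}$, where $a'$ vanishes on every omitted type. Condition (2) gives $|G_{a-a'}|\le\epsilon G_a$ pointwise. By Lemma 4,

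$$\|a-a'\|\le\epsilon\,2^{2Ck}\|a\|\le3\sqrt{\epsilon n}.$$

Each omitted type contributes at least 1 to $\|a-a'\|^2$, so at most $9\epsilon n$ types are omitted.

(b) With one view per type and suitable focal lengths, every $a\in[1,3]^n$ occurs. If $a$ and $a'$ have the same encoding, then $|G_{a-a'}|\le\epsilon G_{a+a'}$, and so $\|a-a'\|\le6\sqrt{\epsilon n}$. A ball of this radius has volume $(O(\epsilon))^{n/2}$. Covering $[1,3]^n$ therefore requires $2^{\Omega(n\log(1/\epsilon))}$ encodings. ∎

### 4.2 Minimax

**Theorem 4.** *There is an instance, with square pixels and varying focal lengths, for which every strong minimax $\epsilon$-coreset on $V_1(\mathcal X)$ has $\Omega(\log\Delta\cdot\epsilon^{-3/2})$ views.*

*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and now let $\tau=\min\{1,\tan\theta\}/3$. Let $a$ range over a square grid of spacing $8\sqrt\epsilon$ in the annulus $1\le|a|\le2$. Let $\ln D$ range over a grid of the same spacing in $[0,\ln\Delta]$. There are $\Omega(\log\Delta\cdot\epsilon^{-3/2})$ pairs $(a,D)$.

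View $(a,D)$ has centre $(\tau a,-D)$, axis $(0,1)$ and focal length $\sqrt{D/(1+|a|^2)}$, and it measures its principal point. The centres have diameter at most $\sqrt{16\tau^2+(\Delta-1)^2}\le\Delta$.

For a view $(a_0,D_0)$, consider the query $x=(-\tau/\bar a_0,\ D_0)$. It has depth at least 2 and lateral offset at most $3\tau$ in every camera, so it lies in $V_1(\mathcal X)$. Using $|1+a\bar a_0|^2+|a-a_0|^2=(1+|a|^2)(1+|a_0|^2)$, we find

$$\frac{r_{a,D}(x)^2}{r_{a_0,D_0}(x)^2}=\frac1{\cosh^2\!\big(\frac12\ln(D/D_0)\big)}\left(1-\frac{|a-a_0|^2}{(1+|a|^2)(1+|a_0|^2)}\right).$$

Both factors are at most 1. If $D\ne D_0$, the first is at most $1/(1+16\epsilon)$. If $a\ne a_0$, the second is at most $1-64\epsilon/25$. Both bounds are below $(1+\epsilon)^{-2}$, so (3) fails at $x$ unless $(a_0,D_0)$ is kept. Hence every view is needed. ∎

## 5 Dealing with Unbounded Geometry and Outliers

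The aim in [1] was a size that depends on $\epsilon$ alone. Theorems 3 and 4 rule this out for strong coresets. For calibrated data, however, the dependence on the camera positions can be exchanged for a dependence on the noise level.

Call an instance *calibrated* if the errors are measured in normalised image coordinates and every measurement lies in the field of view. Regarding $u_i$ as a point of the plane $v_i\cdot u=1$, we then have

$$r_i(x)=\|\pi_i(x)-u_i\|,\qquad\pi_i(x)=\frac{x-c_i}{\ell_i(x)} .$$

On $V(\mathcal X)$ it follows that $\|\pi_i\|\le1/\kappa$ and $r_i\le2/\kappa$.

Call a loss $\psi:[0,\infty)\to[0,\infty)$ *admissible* if it is nondecreasing and $\psi(2t)\le4\psi(t)$. The squared, absolute, Huber, Cauchy, Tukey and truncated quadratic losses are admissible at every scale. Write $F_\psi(x)=\sum_{i\in\mathcal X}\psi(r_i(x))$.

**Theorem 5.** *Consider a calibrated instance with arbitrary camera positions. Let $0<\sigma\le1/4$ and $L=\log_2(1/\sigma)$.*

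*(a) For each $\delta>0$, there is a set of $O(\epsilon^{-2})$ views such that every $x\in V(\mathcal X)$ with error at most $\delta$ in these views has error at most $(1+\epsilon)\delta$ in all views.*

*(b) There is a set $\mathcal C$ of $O(\epsilon^{-3}L)$ views such that*

$$\max_{i\in\mathcal X}r_i(x)\le(1+\epsilon)\max\Big\{\sigma,\ \max_{i\in\mathcal C}r_i(x)\Big\}\qquad\forall x\in V(\mathcal X).$$

*(c) There is a weighted set $\mathcal C$ of $O(\epsilon^{-2}L^3\log L)$ views such that, for all admissible $\psi$ and all $x\in V(\mathcal X)$,*

$$\Big|\sum_{i\in\mathcal C}w_i\psi(r_i(x))-F_\psi(x)\Big|\le\epsilon\,\big(F_\psi(x)+N\psi(\sigma)\big).$$

*(d) Conversely, for small $\sigma$, there is a calibrated instance with maximum error above $2\sigma$ and root-mean-square error above $\sigma$ throughout $V(\mathcal X)$, for which every strong $\frac12$-coreset on $V(\mathcal X)$, of either kind, has $\Omega(L)$ views.*

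The floor has no effect once $\sigma$ is below the noise level. If the optimal maximum error exceeds $2\sigma$, then (b) is exactly (3). If the optimal root-mean-square error is at least $\sigma$, then (c) gives (2) with $2\epsilon$ in place of $\epsilon$.

*Proof.* (a) We may assume $\delta\le2/\kappa$. Put $\lambda=\kappa^2\epsilon\delta/16\le\kappa/4$. Suppose that $x\in V(\mathcal X)$ and $\|x'-x\|\le\lambda\rho(x)$. By Lemma 1, $\ell_i(x')\ge\kappa\rho(x)/4>0$ for all $i$. The identity

$$\pi_i(x')-\pi_i(x)=\frac{(x'-x)-\big(v_i\cdot(x'-x)\big)\pi_i(x)}{\ell_i(x')}$$

then gives

$$|r_i(x')-r_i(x)|\le8\lambda/\kappa^2=\epsilon\delta/2 . \tag{7}$$

For each guard $g$, take a $\lambda$-net of the disc of radius $\delta$ about $u_g$ in its image plane. It has $O(\epsilon^{-2})$ points $p$. On each line $c_g+\mathbb Rp$, the sets

$$I_i=\{x':\ell_i(x')>0,\ r_i(x')\le(1+\epsilon/2)\delta\}$$

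are intervals. The intersection of finitely many intervals equals the intersection of at most two of them. Keep the corresponding views for every line, and keep the guards.

Let $x\in V(\mathcal X)$ have error at most $\delta$ in the kept views, and let $g=g(x)$. Some net point $p$ is within $\lambda$ of $\pi_g(x)$. The point $x'=c_g+\ell_g(x)p$ then satisfies $\|x'-x\|\le\lambda\rho(x)$. By (7), $x'$ lies in the intervals kept for its line, and hence in every $I_i$. Applying (7) again gives $r_i(x)\le(1+\epsilon)\delta$ for all $i$.

(b) Apply (a), with accuracy $\epsilon/3$, to the thresholds $\sigma(1+\epsilon/3)^j$, from $j=0$ up to the first that exceeds $2/\kappa$. Let $\mathcal C$ be the union of these $O(L/\epsilon)$ sets. For a given $x$, use the least threshold that is at least $\max\{\sigma,\max_{i\in\mathcal C}r_i(x)\}$. The claim follows because $(1+\epsilon/3)^2\le1+\epsilon$.

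(c) Apply (b) with accuracy $1/2$, remove the resulting views, and repeat on the remainder. This partitions $\mathcal X$ into nonempty layers of size $O(L)$.

Fix $x\in V(\mathcal X)$ and an admissible $\psi$, and put $\Phi=F_\psi(x)+N\psi(\sigma)$. Let $i$ belong to layer $t$. Either $r_i\le2\sigma$, or each of the first $t$ layers contains a view with error at least $r_i/2$. Since $t\le N$, both cases give $\psi(r_i)\le4\Phi/t$. We also have

$$\psi(r_i)\le\psi(2/\kappa)=O(\sigma^{-2})\,\psi(\sigma)=O\big(\Phi/(N\sigma^2)\big).$$

Let $Y_0$ be the union of the layers with $t\le N\sigma^2$. For $j\ge1$, let $Y_j$ be the union of those with $2^{j-1}N\sigma^2<t\le2^jN\sigma^2$. There are $O(L)$ nonempty groups, and they do not depend on $x$ or $\psi$. Each satisfies

$$|Y_j|\max_{i\in Y_j}\psi(r_i)=O(L\Phi). \tag{8}$$

The condition $r_i(x)\ge t$ is equivalent to $\|A_i\tilde x\|^2-t^2\ell_i(x)^2\ge0$, which is linear in the 20 coefficients of two quadratic forms attached to view $i$. The sets $\{i:r_i(x)\ge t\}$ therefore have bounded VC dimension. Apply Property 2 to each $Y_j$, and give the resulting subset $Q_j$ the uniform weight $|Y_j|/|Q_j|$.

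Since $\psi$ is monotone, each set $\{i\in Y_j:\psi(r_i)>z\}$ has the above form. Integrate the inequality of Property 2 over $0\le z\le\max_{i\in Y_j}\psi(r_i)$, use (8), and sum over $j$. The total error is at most $\epsilon F_\psi+O(\epsilon pL^2\Phi)$. Choosing $p=1/L^2$ and rescaling $\epsilon$ by a constant proves (c).

(d) Let $n=\lfloor\log_{100}(1/\sigma)\rfloor$, $N=n+2$ and $D_j=100^j$. All axes are $(0,0,1)$. For $1\le j\le n$, view $j$ has centre $(\sqrt{D_j}\tan\theta,0,-D_j)$ and measures its principal point. Two further views sit at the origin and measure $(\pm\sigma\sqrt N,0)$. Their squared errors sum to at least $2N\sigma^2$ at every visible point, which gives the stated floors.

Every point $(0,0,z)$ with $z>0$ is visible. There $r_j^2=D_j\tan^2\theta/(z+D_j)^2$, and the two further views have squared error $N\sigma^2$ each. At $z=D_j$ we have $r_l^2\le4\cdot100^{-|l-j|}r_j^2$ for $l\le n$, and $2N\sigma^2\le r_j^2/100$ for small $\sigma$. So view $j$ contributes at least $9/10$ of the squared cost at that point, and a minimax coreset must keep it.

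In a least-squares coreset, the same queries force $w_j\le2$ for $j\le n$. Letting $z\to\infty$ bounds the two remaining weights by 3. If view $j$ were omitted, the coreset would report at most $3/10$ of the true cost at $z=D_j$, contradicting (2). ∎

## 6 Extensions to Other Quasiconvex Problems

In resectioning, the scene points $X_i$ and their measurements are known, and the query is a finite camera $P$ with centre $c$ and axis $v$.

**Theorem 6.** *Let the scene points have diameter at most $\Delta$, and let the queries be the cameras that see all of them from distance at least 1. There is a strong least-squares $\epsilon$-coreset with $O(\log\Delta\cdot\log^3(1/\epsilon))$ points. If the points are coplanar, as in homography estimation from a known plane, $O(\log\Delta\cdot\log^2(1/\epsilon))$ suffice. There is a strong minimax $\epsilon$-coreset with $O(\log\Delta\cdot\epsilon^{-d/2})$ points, where $d=11$ in general and $d=6$ for known intrinsics.*

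*Proof.* The depth is now $\ell_i=v\cdot(X_i-c)$. For each $n\in\mathcal N$, take as guard a point $X_h$ that minimises $n\cdot X_i$. Let $\rho$ be the distance from $c$ to the nearest guard $X_g$. Choose $n$ within $\kappa/8$ of $v-\frac{3\kappa}8\mathbf e$, where $\mathbf e$ is the direction of $X_i-c$. As in Lemma 1,

$$\ell_i-\frac\kappa4\|X_i-c\|\ge n\cdot(X_i-c)\ge n\cdot(X_h-c)\ge\frac\kappa2\rho .$$

Define shells as before, and put $\alpha_i=(X_i-X_g,R)$ and $y=(v,\ell_g/R)$. Then $y$ is linear in $P$, $\ell_i=\alpha_i\cdot y$, and (5) holds with $d_i=\|X_i-X_g\|$. So Lemma 2 holds. In place of (4) we have $r_i=\|B_i\mathbf p\|/(a_i\cdot\eta)$, where $\mathbf p=\mathrm{vec}(P)/\|y\|\in\mathbb R^{12}$.

In Algorithm 1, each $q_i$ is now a quadratic form in $\mathbf p$ times a polynomial of degree below $2k$ on $S^3$. Such products span $O(k^3)$ dimensions, and the proof of Theorem 1 applies. For coplanar points, the $\alpha_i$ span at most three dimensions. Projecting $y$ onto their span preserves $\alpha_i\cdot y$ and does not increase $\|y\|$. Thus $S^2$ replaces $S^3$, and the dimension is $O(k^2)$.

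In the proof of Theorem 2, apply John's theorem in $\mathbb R^{12}$, which changes only constants. The pair $(\zeta,\eta)$ is a semialgebraic function of the camera. It therefore ranges over a set of dimension at most $d$, taken from a fixed semialgebraic family. The packing argument in $\mathbb R^d$ gives $O(\epsilon^{-d/2})$ insertions per shell. ∎

When both the points and the camera centres are unknown, the answer changes.

**Theorem 7.** *For all $m,n\ge1$, there is a known-rotation instance with $m$ cameras, $n$ points and $mn$ observations for which every strong minimax $\frac13$-coreset keeps all the observations, and every strong least-squares $\frac13$-coreset keeps more than half. This holds even if the queries are restricted to reconstructions in which every camera sees every point from a distance in $[1,3]$.*

*Proof.* Take identity rotations and unit focal lengths, and let $\tau=\frac12\min\{1,\tan\theta\}$. Every camera measures point $j$ at $u_j$, where $\|u_j\|\le\tau$. Consider the queries with $X_j=Z_j(u_j,1)$ and $Z_j\in\{1,2\}$, in which camera $i$ is at $(\tau,0,0)$ and all other cameras are at the origin. They satisfy the restriction. Observation $(i,j)$ has error $\tau/Z_j$, and the errors in all other cameras vanish.

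Setting $Z_j=1$ for a single $j$ shows that a minimax coreset must keep $(i,j)$.

For least squares, setting all $Z_j$ equal shows that the observations of camera $i$ have total weight at most $4n/3$. Suppose that at most $n/2$ of them are kept. Set $Z_j=2$ for the kept ones and $Z_j=1$ for the rest. The coreset reports at most $n\tau^2/3$, whereas the true cost is at least $5n\tau^2/8$. This violates (2). ∎

## 7 Conclusions and Open Questions

Under a bounded field of view, the whole triangulation cost can be represented by a number of views that does not depend on $N$. We have determined that number up to constants, in terms of $\epsilon$ and $\Delta$, for both the least-squares and the minimax cost. Among the other quasiconvex problems, resectioning and homography estimation from a known plane also have small strong coresets, whilst reconstruction with known rotations in general does not.

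Three questions remain.

- What is the optimal size for the sum of unsquared errors, which is not smooth along the measured rays?
- What are the optimal powers of $1/\epsilon$ in Theorem 5, and the optimal power of $\log(1/\sigma)$ in its part (c)?
- The data in Theorem 7 have no parallax. Does a lower bound on the parallax permit strong coresets of size nearly linear in $m+n$?

## References

[1] Q. Zhang and T.-J. Chin, "Coresets for triangulation," arXiv:1707.05466, 2017.

[2] R. Hartley and F. Schaffalitzky, "$L_\infty$ minimization in geometric reconstruction problems," *CVPR*, 2004.

[3] F. Kahl and R. Hartley, "Multiple-view geometry under the $L_\infty$-norm," *IEEE TPAMI*, 2008.

[4] H. Li, "Efficient reduction of L-infinity geometry problems," *CVPR*, 2009.

[5] M. Bădoiu and K. L. Clarkson, "Optimal core-sets for balls," *Computational Geometry*, 2008.

[6] P. K. Agarwal, S. Har-Peled and K. R. Varadarajan, "Approximating extent measures of points," *J. ACM*, 2004.

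[7] S. Nasser, I. Jubran and D. Feldman, "Coresets for kinematic data: from theorems to real-time systems," arXiv:1511.09120.

[8] A. Maalouf, I. Jubran and D. Feldman, "Fast and accurate least-mean-squares solvers," *NeurIPS*, 2019.

[9] K. Koide, S. Oishi, M. Yokozuka and A. Banno, "Exact point cloud downsampling for fast and accurate global trajectory optimization," arXiv:2307.02948.

[10] I. Jubran and D. Feldman, "Aligning points to lines: provable approximations," arXiv:1807.08446.

[11] A. C. Yao, "On constructing minimum spanning trees in $k$-dimensional spaces and related problems," *SIAM J. Computing*, 1982.

[12] P. Turner, J. Liu and P. Rigollet, "A statistical perspective on coreset density estimation," *AISTATS*, 2021.

[13] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approximation Theory*, 1974.

[14] P. K. Agarwal, S. Har-Peled and H. Yu, "Robust shape fitting via peeling and grating coresets," *Discrete & Computational Geometry*, 2008.

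[15] K. Varadarajan and X. Xiao, "A near-linear algorithm for projective clustering integer points," *SODA*, 2012.

[16] M. Gromov, "Entropy, homology and semialgebraic geometry," *Astérisque* 145–146, 1987.

[17] J. Pila and A. J. Wilkie, "The rational points of a definable set," *Duke Mathematical J.*, 2006.

[18] G. Binyamini and D. Novikov, "Complex cellular structures," arXiv:1802.07577.

[19] Y. Li, P. M. Long and A. Srinivasan, "Improved bounds on the sample complexity of learning," *J. Computer and System Sciences*, 2001.

[20] S. Har-Peled and M. Sharir, "Relative $(p,\varepsilon)$-approximations in geometry," *Discrete & Computational Geometry*, 2011.

[21] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[22] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
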